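# The Price of Ill-Conditioning for Projection Methods in Generalized Eigenvalue Problems with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li and Chen showed that projecting onto the range of a generative model recovers a leading generalized eigenvector at the optimal statistical rate, provided that the normalizing matrix is very well conditioned. We determine how far this extends to condition number $\kappa$. With $m$ samples in dimension $n$ and a prior of metric entropy $K$, the minimax error is of order $\sqrt{\kappa K/m}$. We prove that for $m\le(1-\eta)n$, every algorithm making at most $e^{c_\eta K}$ exact projections or evaluations of the model has worst-case error of order $\kappa\sqrt{K/m}$, unless its initial vector is already better. For $n\ge\kappa m$, this holds even when the normalizing matrix is known. The lower bound is unconditional, and polynomially many projections match it. The gap closes when $m$ is a large multiple of $n$. For rank-one problems it closes at $m=(1+o(1))n$, where the sample normalizing matrix becomes invertible.

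## 1 Introduction

For a symmetric matrix $A$ and a positive definite matrix $B$ in $\mathbb R^{n\times n}$, the generalized eigenvalue problem (GEP) asks for the solutions of
$$Av_i=\lambda_iBv_i,\qquad \lambda_1\ge\dots\ge\lambda_n .$$
Principal component, discriminant and canonical correlation analysis all take this form. The statistician sees estimates $\hat A,\hat B$ built from $m$ samples and wants $v^*=v_1/\|v_1\|$.

Liu, Li and Chen [1] assume that $v^*$ lies in the range $\mathcal R(G)$ of an $L$-Lipschitz generative model with $k$ latent dimensions. They prove that any solution of
$$\max_u\ \frac{u^\top\hat Au}{u^\top\hat Bu}\quad\text{s.t.}\quad u^\top\hat Bu\ne0,\ u\in\mathcal R(G)\tag{1}$$
has error roughly $\sqrt{(k\log L)/m}$. They obtain the same rate for the projected Rayleigh flow method (PRFM), which accesses the prior through the Euclidean projection $\mathcal P_G$ onto $\mathcal R(G)$.

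Both bounds absorb the dependence on $(A,B)$ into constants. Moreover, the guarantee for PRFM needs a condition number $\kappa(B)<3$: in the notation of [1, Theorem 3.3], its hypotheses force $1/2<\gamma_1\le\gamma_2<3/2$, and $\kappa(B)\le\gamma_2/\gamma_1$. One might hope that a better use of projections is as accurate as (1) for every $B$. We show that it cannot be, and we find the order of the loss.

### 1.1 Related Work

**Estimation with generative priors:** This line of work starts with Bora et al. [2]. Exact projection is a standard primitive in its algorithmic results [3, 4], and in the analysis of general constraint sets [5]. Liu et al. [4] proved a minimax lower bound for generative PCA, where $B=I$. For spiked matrix models with random networks as priors, [6, 7] found no computational gap. The work closest to ours is [1], which adapts the truncated Rayleigh flow of [8]. It contains no lower bound for algorithms.

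**Hardness caused by ill-conditioning:** For sparse regression, Zhang, Wainwright and Jordan [9] showed, under a complexity assumption and for a worst-case design, that efficient sparse estimators must pay for a small restricted eigenvalue. Later work gave lower bounds for the preconditioned Lasso [10] and reductions from lattice problems [11]. Closest in technique are Kelner et al. [12] and Buhai, Ding and Tiegel [13]. They use a covariance with a hidden negative spike (see also [14]) to give evidence for a quadratic gap in the sparsity. For unconstrained GEPs, the effect of $\kappa(B)$ on running time is studied in [15]. We know of no published lower bound on the accuracy of all projection-based methods for GEPs beyond the statistical one.

### 1.2 Contributions

Let $K=k\log(Lr)$, where $r$ is the latent radius.

- We show that (1) has error $O(\sqrt{\kappa K/m})$, which is minimax optimal.
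- Our main result is that algorithms with $e^{cK}$ calls to the model lose a further factor $\sqrt\kappa$ when $m\le(1-\eta)n$. We give two constructions, one with $A$ known and one, for $n\ge\kappa m$, with $B$ known.
- We prove matching upper bounds. The number of samples that projection methods need for error $\varphi$ is of order
$$\min\Big\{\frac{\kappa^2K}{\varphi^2},\ \ n+\frac{\kappa K}{\varphi^2}\Big\},\tag{2}$$
against $\kappa K/\varphi^2$ for unrestricted estimators.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_B^2=x^\top Bx$. For unit vectors, $\operatorname{dist}(u,v)=\min\|u\mp v\|$, which lies between $\sin\angle(u,v)$ and $\sqrt2\sin\angle(u,v)$. The ball of radius $r$ in $\mathbb R^k$ is $B^k(r)$. The first coordinate vector is $e$, and $x_\perp$ is the component of $x$ in $e^\perp$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

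## 2 Preliminary

### 2.1 Setup and Main Assumptions

As in the first experiment of [1], we observe independent samples $x_1,\dots,x_m\sim\mathcal N(0,A)$ and $y_1,\dots,y_m\sim\mathcal N(0,B)$. Their sample covariances are $\hat A=A+E$ and $\hat B=B+F$.

**Assumption 2.1.** The model $G:B^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz, with $Lr\ge m+n$. For a sufficiently large absolute constant $C_0$, we have $C_0\log n\le K\le\min\{m,n\}/C_0$. We put $\varepsilon=\sqrt{K/m}$.

The condition on $Lr$ reflects the usual polynomial scaling of $L$ [1, 2]. It makes the entropy of $\mathcal R(G)$ at all relevant scales $O(K)$.

**Assumption 2.2.** For a given $\kappa\ge8$, we have $I\preceq B\preceq\kappa I$, $A\succeq0$, $\lambda_1\le5$, $\lambda_1-\lambda_2\ge1$ and $v^*\in\mathcal R(G)$.

The bounds on the eigenvalues are fixed in order to isolate the role of $\kappa$.

**Assumption 2.3.** A deterministic initial vector $u_0\in\mathcal R(G)$ with $\|u_0-v^*\|\le1/4$ is given.

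**Definition 2.4.** A *$Q$-call algorithm* receives the samples, $u_0$ and $(k,L,r,\kappa)$. It may use randomness and unlimited computation, and it outputs a unit vector $\hat u$, not necessarily in $\mathcal R(G)$. It learns about $G$ through at most $Q$ adaptive calls of two kinds:

- a projection call at $q\in\mathbb R^n$ returns $\mathcal P_G(q)\in\arg\max_{s\in\mathcal R(G)}\langle q,s\rangle$ and a latent preimage;
- an evaluation call at a latent point returns the value of $G$ and all derivatives that exist there.

Since $\mathcal R(G)$ lies on the sphere, $\mathcal P_G(q)$ is a nearest point to $q$. An *instance* is a choice of $(A,B,G,u_0)$ satisfying the assumptions, together with a rule for breaking ties. Our upper bounds hold for every such rule.

**Remark 2.5.** The definition covers PRFM with any step sizes, momentum, preconditioning or restarts. It also covers latent gradient descent and oracle-based optimization over the convex hull of $\mathcal R(G)$. It does not cover methods that inspect the weights of a network.

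### 2.2 Discussion on the Technical Novelty Compared to [1] and [12]

- Our hard prior is a star of $e^{K/2}$ random arcs leaving $u_0$, one of which contains $v^*$. By a property of random polytopes that goes back to Gluskin [16], the other arcs win every projection whose correlation with the true direction is below order $\sqrt{K/n}$. The task is then to show that no function of the data reaches this correlation, except with probability $e^{-cK}$.
- The first construction takes the idea of a negative spike from [12, 13, 14]. In place of a hardness conjecture, we write the data as a noisy version of a singular model whose posterior is explicit. This works up to $m=n-2$.
- In the second construction $B$ is known. The part of $v^*$ on which $B$ is small is coupled to $u_0$ only through a second hidden direction. We choose the prior so that the posterior is exactly Gaussian. Mixtures of spiked precision matrices are also used by Lu [17], for functional estimation.
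- The matching algorithm combines Frank–Wolfe steps [18] with the parametric treatment of ratios [19]. These tools are classical, and we use them to show that the lower bound is tight.

## 3 Main Results

We begin with the statistical benchmark, proved in Appendix A.

**Theorem 3.1.** On every instance, with probability at least $1-Ce^{-K}$, every solution $\hat u$ of (1) satisfies
$$\operatorname{dist}(\hat u,v^*)\le C\sqrt{\kappa K/m}.$$
An algorithm with $e^{5K}$ calls has the same guarantee. Conversely, every estimator, even one that knows $G$, has error at least $c\min\{1,\sqrt{\kappa K/m}\}$ with probability at least $1/2$ on some instance.

Our main theorem is proved in Appendix B.

**Theorem 3.2.** Fix parameters satisfying Assumption 2.1, $\kappa\ge8$, $\varphi\in(0,1/4]$, and a $Q$-call algorithm.

(a) Let $m\le n-2$, $t=(n-m-1)/n$ and
$$\varphi\le c\,\kappa\sqrt{tK/m}.$$
There is an instance with $A$ of rank one and $\angle(u_0,v^*)=\varphi$ on which $\operatorname{dist}(\hat u,v^*)\ge\varphi/2$ with probability at least $1-C(Q+1)e^{-ctK}$. This holds even if the algorithm is given $A$.

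(b) Let $m\le cn$ and
$$\varphi\le c\sqrt{\kappa\min\{\kappa,n/m\}\,K/m}.$$
There is an instance with $\angle(u_0,v^*)\le\varphi$ on which $\operatorname{dist}(\hat u,v^*)\ge c\varphi$ with probability at least $1-C(Q+1)e^{-cK}$. This holds even if the algorithm is given $B$.

In both cases the proof gives
$$\sin\angle(\hat u,v^*)\ge\sqrt{1-K/(256n)}\ \sin\angle(u_0,v^*).$$
The algorithm therefore makes essentially no progress from its initial vector. By Theorem 3.1, the order $K$ of the exponent in the number of calls is optimal.

The lower bound is attained by Algorithm 1. Its inner step is a PRFM-type update anchored at the current estimate, followed by averaging. The absolute constant $C_2$ is fixed in Appendix C.

> **Algorithm 1.** Set $\tau=1/300$, $u=u_0$ and $R=1/4$. While $R\ge C_2\kappa\varepsilon$:
>
> 1. Put $\omega=\tau R^2/(200\kappa)$, $T=\lceil8\omega^{-1}\log(1/\omega)\rceil$ and $f_\rho(x)=x^\top(\rho\hat B-\hat A)x+2\tau(1-u^\top x)$.
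> 2. For each multiple $\rho$ of $\omega$ in $[0,6]$, start at $x=u$ and perform at most $T$ updates
> $$x\leftarrow(1-\omega)x+\omega\,\mathcal P_G\big(\tau u+(\hat A-\rho\hat B)x\big).$$
> Stop and *accept* $\rho$ as soon as $f_\rho(x)\le2\tau R^2$. (The value $\rho=0$ is accepted at once.)
> 3. Take the last iterate $x$ of the largest accepted $\rho$. Set $u\leftarrow\mathcal P_G(x)$ and $R\leftarrow R/2$.
>
> Output $u$.

**Theorem 3.3.** Algorithm 1 makes $O(m^2)$ projection calls. On every instance, with probability at least $1-Ce^{-K}$, its output satisfies $\|u-v^*\|\le C_2\kappa\sqrt{K/m}$.

With enough samples to invert $\hat B$ stably, one projection suffices. This is proved in Appendix D.

**Theorem 3.4.** Suppose that, for some $\eta>0$, an instance satisfies
$$\sqrt{\frac nm}\le\frac{\sqrt{\lambda_1}-\sqrt{\lambda_2}}{\sqrt{\lambda_1}+\sqrt{\lambda_2}}-\eta .$$
Let $\hat v$ be a leading generalized eigenvector of $(\hat A,\hat B)$ with $\hat v^\top u_0\ge0$. Then, with probability at least $1-Ce^{-K}$,
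$$\|\mathcal P_G(\hat v)-v^*\|\le C_\eta\sqrt{\kappa K/m}.$$

**Remark 3.5.** When $m\ge400n$, the hypothesis holds on every instance with $\eta=1/200$. When $A$ has rank one, it holds for any fixed ratio $m/n>1$, whereas Theorem 3.2(a) applies for any fixed ratio $m/n<1$. For rank-one problems, the factor $\sqrt\kappa$ thus disappears exactly at the ratio where $\hat B$ becomes invertible.

**Corollary 3.6.** Let $\varphi\le c$, and let $m^*$ be the quantity (2). If $m\ge Cm^*$, then $O(m^2)$ projections give error at most $\varphi$ with probability at least $1-Ce^{-K}$ on every instance. If $m\le cm^*$, then every $e^{cK}$-call algorithm has error greater than $\varphi$ with probability at least $1/2$ on some instance.

*Proof.* The first claim follows from Theorems 3.3 and 3.4. For the second, either $m\le2c\kappa K/\varphi^2$ and Theorem 3.1 applies, or $m\le2cn$ and $m\le c\kappa^2K/\varphi^2$. In the latter case, apply Theorem 3.2(a) with $3\varphi$. ∎

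## 4 Conclusion and Future Work

The agreement between statistical and algorithmic rates found in [1] does not hold uniformly over the condition number. When $m\le(1-\eta)n$, projection methods lose a factor of order $\sqrt\kappa$ in worst-case error, and need lose no more.

Our hard generators have exponentially long descriptions, so the lower bound concerns black-box access only. Whether small networks exhibit the same gap is open. We have also not determined the rate inside the window $m=(1+o(1))n$, or the dependence on a vanishing eigengap.

## A Proof of Theorem 3.1 (The Statistical Rate)

In the appendices we write $v=v^*$. We use the following fact [20, Corollary 5.35].

**(SV)** With probability at least $1-2e^{-s^2/2}$, the singular values of a standard Gaussian $p\times q$ matrix lie in $[\sqrt p-\sqrt q-s,\ \sqrt p+\sqrt q+s]$.

### A.1 Auxiliary Lemma

Let $\delta=(m+n)^{-3}$. The range has a $\delta$-net $\mathcal M$ of size at most $(1+2Lr/\delta)^k\le e^{5K}$, namely the image of a fixed latent net. Let $\mathcal T=\{s-\alpha v:\ s\in\mathcal R(G),\ \alpha\in\mathbb R\}$.

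**Lemma A.1.** Let $\kappa\le m$. With probability at least $1-Ce^{-K}$, both $D=E$ and $D=F$ satisfy
$$|a^\top Db|\le C\varepsilon(\|a\|_B+\varepsilon)(\|b\|_B+\varepsilon)\qquad\text{for all }a,b\in\mathcal T.\tag{3}$$

*Proof.* On a fixed subspace of dimension at most three, (SV) and $A\preceq5B$ give $|a^\top Db|\le C\varepsilon\|a\|_B\|b\|_B$ with probability at least $1-4e^{-11K}$. Take a union bound over the subspaces $\operatorname{span}(s,s',v)$ with $s,s'\in\mathcal M$. On all of $\mathbb R^n$, (SV) gives $|a^\top Db|\le Cn\|a\|_B\|b\|_B$ with probability at least $1-4e^{-m/2}$.

Replacing $s$ by its nearest net point moves an element of $\mathcal T$ by at most $\sqrt\kappa\delta\le\varepsilon^2/n$ in $B$-norm. Expanding the bilinear form gives (3). ∎

On this event, $\rho^*=v^\top\hat Av/v^\top\hat Bv$ satisfies $|\rho^*-\lambda_1|\le C\varepsilon$, so $\rho^*\in[0,6]$. Also,
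$$\tfrac12\|s\|_B^2\le s^\top\hat Bs\le2\kappa\qquad(s\in\mathcal R(G)).\tag{4}$$
From now on, put
$$M=\lambda_1B-A,\qquad \hat M=\rho^*\hat B-\hat A,\qquad D=\hat M-M=(\rho^*-\lambda_1)B+\rho^*F-E.$$
This $D$ also satisfies (3), and $v^\top Dv=0$. If $x=\alpha v+h$ with $v^\top Bh=0$, the eigengap gives
$$x^\top Mx\ge\|h\|_B^2\ge\|h\|^2\ge\|x-\langle x,v\rangle v\|^2.\tag{5}$$

### A.2 Complete Proof of Theorem 3.1

*Upper bound.* We may assume $\kappa\le m$, since the bound is otherwise trivial. Let $\hat u\in\mathcal R(G)$ have sample Rayleigh quotient at least $\rho^*-C\varepsilon^2$. Then $\hat u^\top\hat M\hat u\le C\kappa\varepsilon^2$ by (4).

Write $\hat u=\alpha v+h$ as in (5). We have $\hat u^\top D\hat u=h^\top D(\hat u+\alpha v)$ and $\|\hat u+\alpha v\|_B\le2\sqrt\kappa$. Hence
$$\|h\|_B^2\le C\sqrt\kappa\,\varepsilon(\|h\|_B+\varepsilon)+C\kappa\varepsilon^2,$$
and $\sin\angle(\hat u,v)\le\|h\|_B\le C\sqrt\kappa\,\varepsilon$.

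This covers the solutions of (1). It also covers the maximizer over $\mathcal M$. Indeed, the net point $\bar v$ nearest to $v$ has $\bar v^\top\hat M\bar v\le C\varepsilon^2\|\bar v\|_B^2$ by (3), so its quotient is at least $\rho^*-C\varepsilon^2$ by (4).

*Star models.* A maximal $3/L$-separated subset of $B^k(r)$ has at least $(Lr/3)^k$ points. Choose $N=\lceil e^{K/2}\rceil$ of them, $\zeta_1,\dots,\zeta_N$. The closed balls of radius $1/L$ around them are disjoint, and we call them cells. Given unit vectors $w_1,\dots,w_N\in e^\perp$, define the *star*
$$G(\zeta)=\cos\theta\,e+\sin\theta\,w_i,\qquad\theta=1-L\|\zeta-\zeta_i\|,$$
on cell $i$, and $G=e$ elsewhere. This map is $L$-Lipschitz. Its range is the union of the $N$ arcs $0\le\theta\le1$. In all lower bounds, $G$ is a star and $u_0=e$.

*Lower bound.* Since $K\le n/C_0$, we can choose the $w_i$ with $\|w_i-w_j\|\ge1$ for $i\ne j$. Let $\varphi=c\min\{1,\sqrt\kappa\varepsilon\}$. Let $B_i$ be the covariance of $ge+z$, where $z\sim\mathcal N(0,2I)$ on $e^\perp$ and
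$$g\mid z\sim\mathcal N(-\tan\varphi\,\langle w_i,z\rangle,\ \kappa/2).$$
Then $I\preceq B_i\preceq\kappa I$ and $B_i^{-1}e=(2/\kappa)(e+\tan\varphi\,w_i)$. With $A=(\kappa/2)ee^\top$, the generalized eigenvalues are $1,0,\dots,0$, and the target is $\cos\varphi\,e+\sin\varphi\,w_i$.

The targets are $\sin\varphi$-separated. The Kullback–Leibler divergences between the sample laws are at most $8m\tan^2\varphi/\kappa\le K/8$. Fano's inequality completes the proof. ∎

## B Proof of Theorem 3.2 (The Lower Bound for Projection Methods)

### B.1 Auxiliary Lemmas

Put $\vartheta=\frac1{16}\sqrt{K/n}$. Let $w_1,\dots,w_N$ be independent uniform unit vectors in $e^\perp$.

**Lemma B.1.** With probability at least $1-e^{-K}$, every $z\in e^\perp$ satisfies $\max_i\langle z,w_i\rangle\ge\vartheta\|z\|$.

*Proof.* Fix a unit vector $z\in e^\perp$, and write $w_1=g/\|g\|$ with $g$ standard Gaussian. Since $K$ is large,
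$$\mathbb P(\langle z,w_1\rangle\ge2\vartheta)\ge\mathbb P(\langle z,g\rangle\ge\sqrt K/4)-\mathbb P(\|g\|>2\sqrt n)\ge e^{-K/8}-e^{-n/2}\ge e^{-K/4}.$$
All $N$ vectors miss this level with probability at most $\exp(-e^{K/4})\le\exp(-n^3)$. Take a union bound over a $\vartheta$-net of the sphere, which has at most $(48\sqrt n)^n$ points. ∎

Let $w$ be a random unit vector in $e^\perp$. We call $w$ *$p$-hidden from* a random variable $X$ if
$$\mathbb P\big(|\langle z(X),w\rangle|\ge\vartheta\big)\le p$$
for every measurable map $z$ into the unit ball. By conditioning, the same bound holds if $z$ also uses randomness independent of $(X,w)$.

**Lemma B.2.** Let $w$ be $p$-hidden from $X$. Draw $w_1,\dots,w_N$ and a uniform index $J$, independently of each other and of $(X,w)$. Let $G$ be the star in which $w_J$ is replaced by $w$. Any algorithm that receives $X$ and makes at most $Q$ calls to $G$ satisfies
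$$|\langle\hat u,w\rangle|\le\vartheta\|\hat u_\perp\|\tag{6}$$
with probability at least $1-(Q+1)(p+e^{-K/2})$.

*Proof.* We specify the projection of $q$ onto a star as follows. Take the first arc whose direction has the largest inner product with $q$, and then the smallest optimal angle $\theta$ on that arc. This gives an exact projection because $\sin\theta\ge0$. Return a latent preimage that depends only on the index and on $\theta$.

Consider a *reference run*, in which the algorithm receives $X$ but calls the star $G_0$ with directions $w_1,\dots,w_N$. This run is independent of $J$. Its queries and output depend only on $X$ and on randomness independent of $(X,w)$. Hence, outside an event of probability $e^{-K}+Q/N+(Q+1)p$, all of the following hold:

1. The conclusion of Lemma B.1 holds.
2. No projection call selects arc $J$, and no evaluation call lies in cell $J$.
3. Every projection query $q$ with $q_\perp\ne0$ has $|\langle q,w\rangle|<\vartheta\|q_\perp\|$, and the output satisfies (6).

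On this event, $G$ and $G_0$ give the same answer to every call of the reference run. For evaluations, and for projections with $q_\perp=0$, this follows from item 2. For the other projections, the selected arc is present in $G$ by item 2, and it strictly beats $w$ by items 1 and 3. By induction, the true run coincides with the reference run. ∎

If $v=\cos\psi\,e+\sin\psi\,w$, then (6) and Cauchy–Schwarz give $\langle\hat u,v\rangle^2\le\cos^2\psi+\vartheta^2\sin^2\psi$. Therefore
$$\sin\angle(\hat u,v)\ge\sqrt{1-\vartheta^2}\,\sin\psi.\tag{7}$$
It remains to construct random pairs $(A,B)$ for which $w$ is hidden from a variable $X$ that determines the samples. Averaging then yields a fixed instance.

### B.2 Complete Proof of Theorem 3.2(a)

*The pair.* Let $\sigma^2=4/\kappa\le1/2$. On $[0,\sigma]$, the function $a/(a^2+\sigma^2)$ increases from $0$ to $1/(2\sigma)>\tan\varphi$. Choose $a\in[0,\sigma]$ at which it equals $\tan\varphi$. Then
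$$a\le2\sigma^2\tan\varphi\le9\varphi/\kappa.$$
Let $w$ be a uniform unit vector in $e^\perp$. Let $\Sigma$ equal
$$\begin{pmatrix}1&-a\\-a&a^2+\sigma^2\end{pmatrix}$$
in the basis $(e,w)$, and the identity on the orthogonal complement. The block has trace at most $2$ and determinant $\sigma^2$. Hence the spectrum of $\Sigma$ lies in $[2/\kappa,2]$, and $B=(\kappa/2)\Sigma$ satisfies $I\preceq B\preceq\kappa I$.

We have $\sigma^2\Sigma^{-1}e=(a^2+\sigma^2)e+aw$. Thus $A=ee^\top/(e^\top B^{-1}e)$ does not depend on $w$. The generalized eigenvalues are $1,0,\dots,0$, and $v=\cos\varphi\,e+\sin\varphi\,w$.

*Reduction to a singular model.* Let $g\in\mathbb R^m$ and $\Xi,\Xi'\in\mathbb R^{m\times(n-1)}$ be standard Gaussian, independent of each other and of $w$. Put
$$a'=\frac a{\sqrt{1-\sigma^2}},\qquad Z'=-a'gw^\top+\Xi'(I-ww^\top),\qquad Z=\sqrt{1-\sigma^2}\,Z'+\sigma\Xi .$$
Given $w$, the rows of $(g,Z)$ are independent with law $\mathcal N(0,\Sigma)$. After scaling, they are the samples $y_i$. Let $X$ consist of $g$, $Z'$, $\Xi$ and the samples $x_i$. The last two items are independent of $(g,Z',w)$.

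*The posterior.* Write $w=w'+w''$, with $w'$ in the row space of $Z'$ and $w''$ in its kernel. The kernel has dimension $n-1-m=tn$ almost surely.

We have $Z'w=-a'g$ and $Z'Z'^\top\succeq S:=\Xi'(I-ww^\top)\Xi'^\top$. Hence
$$\|w'\|^2=a'^2g^\top(Z'Z'^\top)^{-1}g\le2a^2\,g^\top S^{-1}g.$$
The matrix $S$ is a standard $m\times m$ Wishart matrix with $n-2$ degrees of freedom, independent of $g$. So $\|g\|^2/g^\top S^{-1}g$ is $\chi^2$ with $(n-2)-m+1=tn$ degrees of freedom [21, Theorem 3.2.12]. With probability at least $1-e^{-cm}-e^{-ctn}$, this variable is at least $tn/2$ and $\|g\|^2\le2m$. In that case, the hypothesis on $\varphi$ gives
$$\|w'\|\le\frac{26\varphi}\kappa\sqrt{\frac m{tn}}\le\frac\vartheta2 .$$

The joint law of $(g,Z',w)$ is invariant under $(Z',w)\mapsto(Z'O^\top,Ow)$ for orthogonal $O$. The conditional law of $w$ given $X$ is therefore invariant under orthogonal maps of $\ker Z'$. So $w''$ has a uniform direction in this kernel, and $\|w''\|\le1$. The spherical cap bound gives
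$$\mathbb P\big(|\langle z(X),w''\rangle|\ge\vartheta/2\big)\le2e^{-tn\vartheta^2/8}.$$
Since $K\le\min\{m,n\}$, the vector $w$ is $Ce^{-ctK}$-hidden from $X$. Lemma B.2 and (7) finish the proof. ∎

### B.3 Complete Proof of Theorem 3.2(b)

*The pair.* Fix orthogonal subspaces $H_1,H_2\subset e^\perp$ of dimension $d=\lfloor(n-1)/2\rfloor$. Let $B$ equal $I$ on $H_2$ and $\kappa I$ on $H_2^\perp$. This matrix is deterministic. For a small absolute constant $c_0$, put
$$\alpha=\frac{c_0\varphi}{\sqrt\kappa},\qquad\Gamma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=(I+\Gamma)\binom10=\binom3{-1}.$$
For $h=(h_1,h_2)\in H_1\times H_2$, define a symmetric matrix $\Theta_h$ by
$$x^\top\Theta_hx=\tfrac13x_0^2+\|x_\perp\|^2-2\alpha x_0\,b^\top\ell+\ell^\top\Gamma\ell,$$
where $x_0=\langle x,e\rangle$ and $\ell=(\langle x,h_1\rangle,\langle x,h_2\rangle)^\top$. Since $\Gamma\succeq I$,
$$x^\top\Theta_hx\ge(\tfrac13-10\alpha^2)x_0^2+\|x_\perp\|^2\ge\tfrac14x_0^2+\|x_\perp\|^2.\tag{8}$$
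The smallest eigenvalue $\mu$ of $\Theta_h$ therefore lies in $[\frac13-10\alpha^2,\frac13]$, and the others are at least $1$. With $A=B^{1/2}\Theta_h^{-1}B^{1/2}$, we get $\lambda_1\in[3,4]$ and $\lambda_2\le1$.

The eigenvalue equation on $e^\perp$ shows that the bottom eigenvector of $\Theta_h$ is $e+\alpha(\beta_1h_1+\beta_2h_2)$, where
$$\beta=\big((1-\mu)I+\Gamma\operatorname{diag}(\|h_1\|^2,\|h_2\|^2)\big)^{-1}b .$$
At $\mu=1/3$ and $\|h_1\|=\|h_2\|=1$, this equals $(63/55,\,3/55)$. Call $h$ *regular* if both norms are within $c_0$ of $1$. By continuity, for $c_0$ small, every regular $h$ has $\beta_1\in[1,2]$ and $\beta_2\in[1/20,1/10]$.

Applying $B^{-1/2}$ gives
$$v\ \propto\ e+\alpha(\beta_1h_1+\sqrt\kappa\,\beta_2h_2).$$
For regular $h$, it follows that $\angle(e,v)\in[c\varphi,\varphi]$, and $w=v_\perp/\|v_\perp\|$ satisfies
$$|\langle z,w\rangle|\le C\big(\kappa^{-1/2}|\langle z,h_1\rangle|+|\langle z,h_2\rangle|\big)\qquad\text{for all }z.\tag{9}$$
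For irregular $h$, define $w$ arbitrarily.

*The prior.* Give $h$ the density proportional to
$$(\det\Theta_h)^{-m/2}\exp\big(-\tfrac d2(\|h_1\|^2+\|h_2\|^2)\big),$$
which is integrable by (8). Let $X$ be the samples. The $y_i$ are independent of $h$. Given $h$, the vectors $B^{-1/2}x_i$ have law $\mathcal N(0,\Theta_h^{-1})$. Collect their components along $e$, $H_1$ and $H_2$ in $g\in\mathbb R^m$ and $Z_1,Z_2\in\mathbb R^{m\times d}$.

The determinant in the prior cancels the one in the likelihood. The posterior density is thus proportional to
$$\exp\Big(-\frac d2\sum_j\|h_j\|^2-\frac12\sum_{j,l}\Gamma_{jl}\langle Z_jh_j,Z_lh_l\rangle+\alpha\sum_jb_j\langle g,Z_jh_j\rangle\Big).\tag{10}$$
This is a Gaussian law with covariance at most $I/d$. Under it, the component of $h_j$ in $\ker Z_j$ is exactly $\mathcal N(0,I/d)$.

*A typical sample.* Put $Y_j=Z_jZ_j^\top/d$. Given $h$, the rows of $Z_j$ are standard Gaussian on $H_j\cap h_j^\perp$. Their coordinate along $h_j$ is independent of this part and has variance at most $1$, by (8). So $Z_jZ_j^\top$ lies between two standard Wishart matrices with $d-1$ and $d$ degrees of freedom. The entries of $g$ have variance at most $4$. By (SV) and $m\le cn$, with probability at least $1-Ce^{-m/2}$,
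$$\max_j\|Y_j-I\|\le C\sqrt{m/n}\le\tfrac12,\qquad\|g\|\le4\sqrt m.\tag{11}$$

*The posterior mean.* Setting the gradient of the exponent in (10) to zero shows that the mean satisfies
$$\bar h_j=Z_j^\top f_j/d,\qquad f_j=\alpha b_jg-\sum_l\Gamma_{jl}Y_lf_l .$$
Write $f=(f_1,f_2)$, $f^\circ=(\alpha g,0)$ and $Y=\operatorname{diag}(Y_1,Y_2)$. By the choice of $b$, the last equation reads
$$\big((I+\Gamma)\otimes I\big)(f-f^\circ)=-(\Gamma\otimes I)(Y-I)f.$$
Hence $\|f-f^\circ\|\le\|Y-I\|\,\|f\|$. On (11), this gives $\|f\|\le2\alpha\|g\|$ and $\|f_2\|\le C\sqrt{m/n}\,\alpha\|g\|$. Therefore
$$\|\bar h_1\|\le C\alpha\sqrt{m/n},\qquad\|\bar h_2\|\le C\alpha\,m/n.\tag{12}$$

*Conclusion.* Condition on a sample satisfying (11). Then $h$ is regular with probability at least $1-Ce^{-cn}$. The lower bound on $\|h_j\|$ comes from its kernel component, which has dimension at least $d-m$. The upper bound comes from (12) and the covariance bound.

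For $\|z\|\le1$, the posterior means contribute to the right side of (9) at most
$$C\alpha\sqrt{\frac mn}\Big(\frac1{\sqrt\kappa}+\sqrt{\frac mn}\Big)\le\frac{C\varphi\sqrt{m/n}}{\sqrt{\kappa\min\{\kappa,n/m\}}}\le\frac\vartheta2 .$$
The variables $\langle z,h_j-\bar h_j\rangle$ are centered Gaussians of variance at most $1/d$. They contribute less than $\vartheta/2$ with probability at least $1-4e^{-cK}$.

Thus $w$ is $Ce^{-cK}$-hidden from $X$, and $h$ is regular with probability at least $1-Ce^{-cK}$. Apply Lemma B.2 and (7), and select a regular $h$ and a star by averaging. ∎

## C Proof of Theorem 3.3 (Guarantees for Algorithm 1)

If the loop is never entered, the claim follows from Assumption 2.3. Otherwise $\kappa\le m$, and we work on the event of Lemma A.1.

### C.1 Auxiliary Lemma

All iterates lie in $\mathcal C=\operatorname{conv}\mathcal R(G)$. For a convex combination $x=\sum_l\pi_ls_l$ of points of the range and a unit vector $u$, put
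$$V_u(x)=2-2u^\top x=\sum_l\pi_l\|s_l-u\|^2 .$$
Minkowski's inequality gives $\sqrt{V_v}\le\sqrt{V_u}+\|u-v\|$. Note also that $x^\top Dx=(x-v)^\top D(x+v)$. Averaging (3) therefore yields, with $\Delta=C_1\kappa\varepsilon$ for an absolute constant $C_1\ge1$,
$$|x^\top Dx|\le\Delta\big(\sqrt{V_v(x)}+\varepsilon\big),\qquad|(x-v)^\top D(x-v)|\le\Delta\big(\sqrt{V_v(x)}+\varepsilon\big)^2.\tag{13}$$
By (4), all $x,x'\in\mathcal C$ satisfy $x^\top\hat Bx\le2\kappa$ and $(x-x')^\top\hat B(x-x')\le8\kappa$.

Set $C_2=20C_1/\tau$. In every round we then have $\Delta\le\tau R/20\le\tau/80$ and $\varepsilon\le R$.

**Lemma C.1.** If $\|u-v\|\le R$ and $\rho\ge\rho^*-\omega$, then every $x\in\mathcal C$ satisfies
$$f_\rho(x)\ge x^\top Mx+\tfrac\tau2V_u(x)-\tau R^2.$$

*Proof.* By $\hat B\succeq0$ and (13),
$$f_\rho(x)\ge x^\top Mx-\Delta\big(\sqrt{V_u(x)}+2R\big)-2\kappa\omega+\tau V_u(x).$$
Now use $\Delta\sqrt{V_u}\le\frac\tau2V_u+\frac{\Delta^2}{2\tau}$ and $\frac{\Delta^2}{2\tau}+2\Delta R+2\kappa\omega\le\tau R^2$. ∎

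### C.2 Complete Proof of Theorem 3.3

We show that each round preserves the invariant $\|u-v\|\le R$.

*The grid point $\rho\in(\rho^*-\omega,\rho^*]$ is accepted.* Write $f=f_\rho$, so that $f(v)\le\tau R^2$. Suppose that the current iterate has $f(x)>2\tau R^2$. Lemma C.1 gives $V_u(x)\le3f(x)/\tau$, and so
$$\big(\sqrt{V_v(x)}+\varepsilon\big)^2\le2V_u(x)+8R^2\le10f(x)/\tau.$$
By $M\succeq0$ and (13),
$$(x-v)^\top(\rho\hat B-\hat A)(x-v)\ge-10\Delta f(x)/\tau-8\kappa\omega\ge-f(x)/4.$$
Since $f$ is quadratic,
$$\langle\nabla f(x),x-v\rangle=f(x)-f(v)+(x-v)^\top(\rho\hat B-\hat A)(x-v)\ge f(x)/4.$$
The algorithm projects $-\frac12\nabla f(x)$. The resulting point $s$ minimizes $\langle\nabla f(x),\cdot\rangle$ over the range, which contains $v$. Using $\rho\le6$ and $\hat A\succeq0$, we get
$$f\big(x+\omega(s-x)\big)\le f(x)-\tfrac\omega4f(x)+48\kappa\omega^2\le(1-\tfrac\omega8)f(x).$$
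Initially $f(u)\le12\kappa$. Since $12\kappa e^{-\omega T/8}\le12\kappa\omega<2\tau R^2$, acceptance occurs within $T$ updates.

*The new estimate is better.* The largest accepted grid point therefore exceeds $\rho^*-\omega$. By Lemma C.1, its last iterate satisfies
$$x^\top Mx+\tfrac\tau2V_u(x)\le3\tau R^2.$$
Hence $V_v(x)\le(\sqrt6+1)^2R^2\le3/4$, that is, $\nu:=\langle x,v\rangle\ge5/8$. By (5), $\|x-\nu v\|\le\sqrt{3\tau}\,R=R/10$. The point $\mathcal P_G(x)$ is also a nearest point to $x/\nu$, so
$$\|\mathcal P_G(x)-v\|\le2\|x/\nu-v\|\le R/2 .$$
This proves the invariant, and the error bound follows from the stopping rule.

A round uses $O(\omega^{-2}\log(1/\omega))$ calls. The values $1/\omega$ increase geometrically and never exceed $Cm/K$. Since $K\ge\log m$, the total is $O(m^2)$. ∎

## D Proof of Theorem 3.4 (One Projection)

We may assume $\sqrt\kappa\,\varepsilon\le c_\eta$ for a small $c_\eta$, since the claim is otherwise trivial. Let $V=(v_1,V_2)$ be the matrix of generalized eigenvectors, normalized by $V^\top BV=I$. Then $\|V\|\le1$ and $\|v_1\|\ge\kappa^{-1/2}$. The vectors $V^\top x_i$ and $V^\top y_i$ have independent coordinates. Partition their sample covariances $\tilde A,\tilde B$ into blocks of sizes $1$ and $n-1$.

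Put $\gamma=\sqrt{n/m}+\eta/4$. By (SV), with probability at least $1-Ce^{-K}$,
$$(1-\gamma)^2I\preceq\tilde B_{22}\preceq4I,\qquad\tilde A_{22}\preceq\lambda_2(1+\gamma)^2I.$$
The hypothesis gives $(1-\gamma)-\sqrt{\lambda_2/\lambda_1}\,(1+\gamma)\ge3\eta/4$. Consequently,
$$H(\mu):=\tilde B_{22}-\mu\tilde A_{22}\succeq\tfrac{\eta^2}4I\qquad\text{for }0\le\mu\le\mu_0:=(1+C\varepsilon)/\lambda_1.$$

The leading sample eigenvalue is at least $\rho^*$. On the event of Lemma A.1, its reciprocal $\hat\mu$ therefore lies in $[0,\mu_0]$. The eigenvalue equation shows that $\hat v$ is proportional to $v+\xi(\hat\mu)$, where
$$\xi(\mu)=\|v_1\|^{-1}V_2H(\mu)^{-1}(\mu\tilde A_{21}-\tilde B_{21}).$$

Condition on the last $n-1$ coordinates of all transformed samples. Then $\tilde A_{21}$ and $\tilde B_{21}$ are independent centered Gaussian vectors, with covariances $\lambda_1\tilde A_{22}/m$ and $\tilde B_{22}/m$. For fixed $\mu$, the vector $\xi(\mu)$ is thus centered Gaussian with covariance at most $(C_\eta\kappa/m)I$. With probability at least $1-Ce^{-K}$, both $\|\tilde A_{21}\|$ and $\|\tilde B_{21}\|$ are at most $C$. In that case $\xi$ is bounded by $C_\eta\sqrt\kappa$ and is $C_\eta\sqrt\kappa$-Lipschitz in $\mu$.

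Take a union bound over $\mathcal M$ and a $\delta$-grid of $[0,\mu_0]$, which together give at most $Ce^{8K}$ pairs. Since $\delta\le\varepsilon^2$, with probability at least $1-Ce^{-K}$, all $\mu\in[0,\mu_0]$ and $s\in\mathcal R(G)$ satisfy
$$|\langle\xi(\mu),v\rangle|\le C_\eta\sqrt\kappa\,\varepsilon,\qquad|\langle\xi(\mu),s-v\rangle|\le C_\eta\sqrt\kappa\,\varepsilon\,(\|s-v\|+\varepsilon).$$

Taking $s=u_0$ shows that $\langle v+\xi(\hat\mu),u_0\rangle>0$, so $\hat v$ is a positive multiple of $v+\xi(\hat\mu)$. For $\hat u=\mathcal P_G(\hat v)$, optimality of the projection gives
$$\tfrac12\|\hat u-v\|^2\le\langle\xi(\hat\mu),\hat u-v\rangle\le C_\eta\sqrt\kappa\,\varepsilon\,(\|\hat u-v\|+\varepsilon).$$
Solving this inequality gives $\|\hat u-v\|\le C_\eta\sqrt\kappa\,\varepsilon$. ∎
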